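\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Kry}{\mathcal{K}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\xd}{x^\dagger}
\newcommand{\amin}{\alpha_{\min}}
\newcommand{\amax}{\alpha_{\max}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Gauss-Radau Parameter Choice Rules Before Convergence:\\ Monotonicity and Error Bounds at Every Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Gauss-Radau upper bounds for the quasi-optimality and Regi\'nska functionals are used to set the Tikhonov parameter in hybrid methods based on Golub-Kahan bidiagonalization. This paper asks what these bounds select before they have converged. For both rules and arbitrary data, we show that their logarithmic derivatives are nested, so that their largest minimizers on a compact interval decrease to that of the full functional. For quasi-optimality, suppose that the local convergence order of the Tikhonov bias stays away from $0$ and $1$. Then, at every iteration and for every noise vector, the error is at most a constant times the sum of the distance of the exact solution from the Krylov subspace and the total error (bias plus propagated noise) of the full-dimensional rule. For exact data, a nonterminating iteration and no lower limit on the parameter, we prove that staying away from $1$ is necessary, and we find the exact order of the loss for smoother power-law solutions. Finally, one safeguarded Newton step per bidiagonalization step is shown to converge monotonically for both rules, with no assumption on the data.
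\end{abstract}

\section{Introduction}\label{sec:intro}
We are concerned with linear ill-posed problems
\begin{equation}\label{eq:lin}
A\xd+e=b ,
\end{equation}
where $A$ is a large matrix or, more generally, a bounded operator between real Hilbert spaces with adjoint $A^T$. The solution $\xd\neq0$ is orthogonal to the null space of $A$, and nothing is known about the size of the noise $e$. We write $M=A^TA$ and $g=A^Tb$, and we suppose that $g\ne0$. Tikhonov regularization computes $x(\alpha)=(M+\alpha I)^{-1}g$. A hybrid method replaces this vector by
\[
x_k(\alpha)=\arg\min_{x\in\Kry_k}\ \|Ax-b\|^2+\alpha\|x\|^2,\qquad \Kry_k=\mathrm{span}\{g,Mg,\dots,M^{k-1}g\},
\]
which is available after $k$ steps of Golub-Kahan bidiagonalization (GKB); see \cite{survey}. Two classical rules that need no noise level choose $\alpha$ in an interval $\I=[\amin,\amax]\subset(0,\infty)$ by minimizing
\begin{align}
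P(\alpha)&=\|\alpha(M+\alpha I)^{-2}g\|^2 &&\text{(quasi-optimality criterion)},\tag{QO}\label{QO}\\
P(\alpha)&=\|b-Ax(\alpha)\|\,\|x(\alpha)\| &&\text{(Regi\'nska criterion)}.\tag{R}\label{R}
\end{align}

Gazzola and Sabat\'e Landman \cite{GSL} replace $P$, at iteration $k$, by a Gauss-Radau upper bound $P_k$, and they perform one Newton step on $P_k$ per GKB step. They prove convergence of the analogous scheme for the discrepancy principle. For \eqref{QO} and \eqref{R} they give no such result, noting that $P$ is not convex and that the derivatives of the $P_k$ might not be nested. They also observe that the parameters selected in the early iterations are far larger than the optimal ones. This leads to the question studied here: \emph{how good is the solution selected by $P_k$ while $P_k$ is still a poor approximation of $P$?}

Let $\alpha_k$ and $\alpha_*$ be the largest minimizers on $\I$ of $P_k$ and $P$. Let $d_k=\dist(\xd,\Kry_k)$, and let $\Err(\alpha)$ be the sum of the bias and the propagated noise of $x(\alpha)$. We first show that $\alpha_k$ always decreases to $\alpha_*$, for both rules (Theorem~\ref{thm:nested}). Our main result (Theorem~\ref{thm:main}) is that, for \eqref{QO},
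\begin{equation}\label{eq:main}
\|x_k(\alpha_k)-\xd\|\le C\,\bigl(d_k+\Err(\alpha_*)\bigr)\qquad\text{for every $k\geq 1$ and every $e$},
\end{equation}
provided that the slope of the bias in a log-log plot is at least $\eta>0$ on $\I$ and at most $1-\eta$ for $\alpha\ge\amin$. The constant depends only on $\eta$. Thus, until the accuracy of the full-dimensional rule is reached, no vector in $\Kry_k$ is better than $x_k(\alpha_k)$ by more than a constant factor, and this accuracy is not lost afterwards. The upper bound on the slope is necessary in the noise-free setting of Theorem~\ref{thm:nec}. We also give a safeguarded version of the interlaced Newton iteration that converges monotonically for both rules, and that satisfies a variant of \eqref{eq:main} for \eqref{QO} under a stronger regularity condition (Theorem~\ref{thm:newton}).

Several earlier results are close to ours. Quadrature bounds for parameter choice functionals go back to \cite{GvM,CGR}. For the Regi\'nska functional of the projected problem, which differs from $P_k$, monotone convergence of the selected fixed points is known from the GKB-FP algorithm \cite{BB,BCB}. The error analysis of \eqref{QO} in \cite{KN,K11,KPP,RH} concerns $x(\alpha)$ or other linear spectral filters, and does not cover $x_k(\alpha)$, which depends nonlinearly on $b$. Corollary~\ref{cor} extends the oracle inequality of \cite{KN,K11} to every $k$, under the above condition on the slope. The error estimates for Golub-Kahan-Tikhonov methods in \cite{ARR,BDFR} use the noise level and a bound on the error of a low-rank approximation of $A$. The oracle inequalities for conjugate gradients in \cite{HR} concern a stopping rule that uses the noise level. To our knowledge, no bound valid at every iteration was available for a hybrid method with a noise-level-free rule.

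Section~\ref{sec:back} collects the facts on GKB and quadrature that we need. Section~\ref{sec:new} contains the theorems and their proofs. Section~\ref{sec:ex} works out two examples that show what happens outside the assumptions, and Section~\ref{sec:end} concludes.

\section{Background}\label{sec:back}
Exact arithmetic is assumed throughout, and $\Kry_0=\{0\}$. The spectral measure of a pair $(S,z)$, with $S$ self-adjoint, is the measure $\sigma$ such that $\int\phi\,d\sigma=\langle z,\phi(S)z\rangle$. The spectral measures of $(M,g)$, $(AA^T,b)$ and $(M,\xd)$ are denoted by $\nu$, $\omega$ and $\xi$. The spectral projector of $M$ for $(-\infty,\tau]$ is $\Pi(\tau)$.

\subsection{GKB-based hybrid methods}
The vector $x_k(\alpha)$ is the best approximation of $x(\alpha)$ from $\Kry_k$ in the norm induced by $M+\alpha I$, and it converges to $x_\infty(\alpha):=x(\alpha)$. If GKB terminates, $\Kry_k$ and $x_k(\alpha)$ are eventually independent of $k$. The next lemma uses a known sign argument for the Lanczos process; see \cite{Frommer}.

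\begin{lemma}\label{lem:sign}
If $0<a\le\alpha'\le\alpha$ and $k\le k'\le\infty$, then $\|x(a)-x_{k'}(\alpha')\|\le\|x(a)-x_k(\alpha)\|$.
\end{lemma}
\begin{proof}
Reverse the sign of every second vector in the orthonormal GKB basis of $\Kry_k$. The compression $J_k$ of $M$ to this basis is positive semidefinite and tridiagonal, with negative entries next to the diagonal. Hence $(J_k+\alpha I)^{-1}\ge0$ entrywise. The coordinates $y_k=\|g\|(J_k+\alpha I)^{-1}e_1$ of $x_k(\alpha)$ are therefore nonnegative, and $\partial_\alpha y_k=-(J_k+\alpha I)^{-1}y_k\le0$. Moreover, $(J_{k+1}+\alpha I)\bigl(y_{k+1}-(y_k^T,0)^T\bigr)$ is a nonnegative multiple of the last unit vector, so the coordinates increase with $k$. Thus $x_k(\alpha)\le x_{k'}(\alpha')\le x(a)$ coordinatewise.
\end{proof}

\subsection{Gauss-Radau quadrature for completely monotone functions}
We recall some classical facts \cite{GM}. Let $\sigma$ be a finite positive measure with compact support in $[c,\infty)$, and let $k\ge1$. There is a unique measure
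\[
\sigma^{c,k}=w_0\delta_c+\sum_{j\geq1} w_j\delta_{\theta_j},\qquad w_0\ge0,\quad w_j>0,\quad c<\theta_1<\theta_2<\cdots,
\]
with at most $k-1$ nodes $\theta_j$, whose moments agree with those of $\sigma$ up to degree $2k-2$. This is the $k$-point Gauss-Radau rule with fixed node $c$. Its nodes do not exceed $\max\operatorname{supp}\sigma$, and it equals $\sigma$ if $\sigma$ has fewer than $k$ support points in $(c,\infty)$. Exactness gives
\begin{equation}\label{eq:chr}
w_0=\min\Bigl\{\int p^2d\sigma:\ \deg p\le k-1,\ p(c)=1\Bigr\},\quad\text{attained by}\quad p(t)=\prod_j\frac{\theta_j-t}{\theta_j-c}.
\end{equation}
A smooth function $\phi$ is completely monotone if $(-1)^j\phi^{(j)}\ge0$ for all $j\ge0$.

\begin{lemma}\label{lem:quad}
If $\phi$ is completely monotone on $[c,\infty)$, then
\begin{gather}
\int\phi\,d\sigma\le\int\phi\,d\sigma^{c,k}\le\int\phi\,d\sigma+w_0\phi(c),\label{eq:q1}\\
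\int(t-c)\phi\,d\sigma^{c,k}\le\int(t-c)\phi\,d\sigma.\label{eq:q2}
\end{gather}
\end{lemma}
\begin{proof}
We may assume that $\sigma^{c,k}\ne\sigma$. The first inequality in \eqref{eq:q1} follows from the sign of the Gauss-Radau remainder. The measure $(t-c)\,d\sigma^{c,k}$ is the $(k-1)$-point Gauss rule for $(t-c)\,d\sigma$ (it is zero if $k=1$). A Gauss rule underestimates the integral of any function that is completely monotone on $(c,\infty)$, because the Hermite interpolant at the nodes lies below the function there. Applying this to $\phi$ gives \eqref{eq:q2}. Applying it to $\phi(t)/(t-c)$ gives the second inequality in \eqref{eq:q1}.
\end{proof}

With $H_\kappa(\sigma,\alpha)=\int(1+t/\alpha)^{-\kappa}d\sigma$, the upper bounds of \cite{GSL} read
\[
P_k(\alpha)=\frac{H_4(\nu^{0,k},\alpha)}{\alpha^2}\ \text{ for \eqref{QO}},\qquad
P_k(\alpha)=\frac{\sqrt{H_2(\omega^{0,k+1},\alpha)\,H_2(\nu^{0,k},\alpha)}}{\alpha}\ \text{ for \eqref{R}}.
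\]
They are computed from $k$ GKB steps. The same formulas with $\nu$ and $\omega$ in place of the quadrature rules give $P$.

\section{Analysis of the parameter choice rules}\label{sec:new}

\subsection{Nested slopes and monotone parameters}
Set $f(s)=\log P(\exp s)$ and $f_k(s)=\log P_k(\exp s)$.

\begin{theorem}\label{thm:nested}
For both \eqref{QO} and \eqref{R}, and for all $k\ge1$,
\begin{equation}\label{eq:nested}
f_k'\le f_{k+1}'\le f'\quad\text{on }\mathbb{R}.
\end{equation}
The sequence $\alpha_k$ is nonincreasing with limit $\alpha_*$, and $\|x_k(\alpha_k)-x(\alpha_*)\|$ is nonincreasing with limit $0$.
\end{theorem}
\begin{proof}
We have
\[
\alpha\,\partial_\alpha\log H_\kappa(\sigma,\alpha)=\frac{\kappa}{\alpha}\,\frac{\int t\,(1+t/\alpha)^{-\kappa-1}d\sigma}{\int(1+t/\alpha)^{-\kappa}d\sigma}.
\]
Replacing $\sigma$ by $\sigma^{0,k}$ does not increase the numerator, by \eqref{eq:q2}, and does not decrease the denominator, by \eqref{eq:q1}. Since $(\sigma^{0,k+1})^{0,k}=\sigma^{0,k}$, both inequalities in \eqref{eq:nested} follow.

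Let $\alpha\in\I$ with $\alpha>\alpha_k$, so that $P_k(\alpha)>P_k(\alpha_k)$. By \eqref{eq:nested}, $P_{k+1}/P_k$ and $P/P_k$ are nondecreasing. Hence $P_{k+1}(\alpha)>P_{k+1}(\alpha_k)$ and $P(\alpha)>P(\alpha_k)$. This shows that $\alpha_{k+1}\le\alpha_k$ and $\alpha_*\le\alpha_k$.

The quadrature rules are supported in $[0,\|M\|]$ and eventually reproduce each moment. Thus $f_k$ and its derivatives converge locally uniformly to $f$ and its derivatives. The limit of $\alpha_k$ therefore minimizes $P$ on $\I$. As it is at least $\alpha_*$, it equals $\alpha_*$. The distances to $x(\alpha_*)$ are nonincreasing by Lemma~\ref{lem:sign}. For $k\ge j$, the same lemma bounds them by $\|x_k(\alpha_j)-x(\alpha_*)\|$. Let $k\to\infty$, and then $j\to\infty$.
\end{proof}

\subsection{Quasi-optimality criterion: the error at every iteration}\label{sec:qo}
In this subsection and the next, $P$ is given by \eqref{QO}. Define the bias, the propagated noise and the total error of $x(\alpha)$ by
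\[
B(\alpha)=\|\alpha(M+\alpha I)^{-1}\xd\|,\qquad V(\alpha)=\|(M+\alpha I)^{-1}A^Te\|,\qquad\Err=B+V .
\]
Then $\|x(\alpha)-\xd\|\le\Err(\alpha)$, the function $B$ is increasing, and $B(\alpha)/\alpha$ and $V(\alpha)$ are nonincreasing. With $u=t/(t+\alpha)$, the local order of the bias is
\[
\mu(\alpha)=\frac{\alpha B'(\alpha)}{B(\alpha)}=\frac{\int u(1-u)^2d\xi}{\int(1-u)^2d\xi}\in(0,1).
\]
We have $P=\|v_x+v_e\|^2$, where $v_x(\alpha)=\alpha M(M+\alpha I)^{-2}\xd$ and $v_e(\alpha)=\alpha(M+\alpha I)^{-2}A^Te$. Since $\|v_x\|^2=\int u^2(1-u)^2d\xi$, Jensen's inequality gives the first of the estimates
\begin{equation}\label{eq:v}
\mu B\le\|v_x\|\le B,\qquad\|v_e\|\le V .
\end{equation}
For some $\eta\in(0,1/2]$, we consider the assumptions
\begin{align}
\mu(\alpha)&\ge\eta&&\text{for }\alpha\in\I,\tag{A1}\label{A1}\\
\mu(\alpha)&\le1-\eta&&\text{for }\alpha\ge\amin.\tag{A2}\label{A2}
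\end{align}
Neither involves the noise. The first follows from the usual regularity condition for \eqref{QO}, namely $\xi([0,\alpha])\le L\alpha^2\int_{t\ge\alpha}t^{-2}d\xi$ (see \cite{K11} and \cite[eq.~(29)]{KR}), which gives $\mu\ge1/(8+8L)$. The second says that Tikhonov regularization is not saturated. Both hold, with $\eta$ independent of $\amin$, if $\xi([0,\tau])\asymp\tau^{2r}$ near $0$ with $0<r<1$; see Example~1.

\begin{theorem}\label{thm:main}
Under \eqref{A1} and \eqref{A2}, for every noise vector $e$ and every $k\ge1$,
\[
\|x_k(\alpha_k)-\xd\|\le10^4\,\eta^{-7/2}\bigl(d_k+\Err(\alpha_*)\bigr).
\]
\end{theorem}

We have not optimized the constant. The proof relates $P_k$ to $d_k$ through a Gauss-Radau rule whose fixed node is moved to $-\alpha_*$. For $a\ge0$, let
\[
\rho_k(a)=\min\{\|p(M)g\|:\ \deg p\le k-1,\ p(-a)=1\}.
\]
By \eqref{eq:chr}, $\rho_k(a)^2$ is the weight of $\nu^{-a,k}$ at $-a$. In particular, $\rho_k:=\rho_k(0)$ is the smallest value of $\|A^T(b-Ax)\|$ on $\Kry_{k-1}$, and \eqref{eq:q1} gives
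\begin{equation}\label{eq:barrier}
\max\{P(\alpha),\rho_k^2/\alpha^2\}\le P_k(\alpha)\le P(\alpha)+\rho_k^2/\alpha^2 .
\end{equation}

\begin{lemma}\label{lem:rho}
For $\alpha>a\ge0$,
\[
P_k(\alpha)\le P(\alpha)+\frac{\alpha^2\rho_k(a)^2}{(\alpha-a)^4},\qquad\|x_k(\alpha)-x(\alpha)\|\le\frac{\rho_k(a)}{\alpha}.
\]
\end{lemma}
\begin{proof}
The function $\phi(t)=\alpha^2(t+\alpha)^{-4}$ is completely monotone on $[-a,\infty)$. By uniqueness, $(\nu^{0,k})^{-a,k}=\nu^{-a,k}$. Applying \eqref{eq:q1} first to $\nu^{0,k}$ and then to $\nu$ yields
\[
P_k(\alpha)\le\int\phi\,d\nu^{-a,k}\le P(\alpha)+\rho_k(a)^2\phi(-a).
\]
The polynomial $p$ of \eqref{eq:chr} that attains $\rho_k(a)$ satisfies $p(-\alpha)\ge1$. With $q=p/p(-\alpha)$, the vector $(M+\alpha I)^{-1}(I-q(M))g$ lies in $\Kry_k$. The best approximation property of $x_k(\alpha)$ then gives
\[
\alpha\|x_k(\alpha)-x(\alpha)\|^2\le\langle q(M)g,(M+\alpha I)^{-1}q(M)g\rangle\le\rho_k(a)^2/\alpha.\qedhere
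\]
\end{proof}

The next lemma is the main step. It shows that a Krylov subspace that approximates a vector well also contains a vector with a small residual. Removing the smallest zero of a residual polynomial is Nemirovskii's device (see \cite[Chapter 7]{EHN}), and linear and exponential bounds of the kind used here appear in \cite[Lemma 4.7]{HR}. We apply these ideas to the polynomial of best approximation, which cannot be computed from the data.

\begin{lemma}\label{lem:res}
Let $a\ge0$ and $(M+aI)z=g$. For each $k\ge1$ there is $\ell>0$ such that
\[
\|\Pi(\ell/4-a)z\|\le2\dist(z,\Kry_k),\qquad\rho_k(a)\le\ell\,\|\exp(-M/\ell)z\| .
\]
\end{lemma}
\begin{proof}
Let $\zeta$ be the spectral measure of $(M+aI,z)$. Let $\theta_j$ and $w_j$ be the positive nodes of $\zeta^{0,k+1}$ and their weights. There is at least one such node, since $g\ne0$. Put $p(t)=\prod_j(1-t/\theta_j)$, and define $\ell$ by $2/\ell=\sum_j1/\theta_j$.

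The set $z-\Kry_k$ consists of the vectors $\tilde p(M+aI)z$ with $\deg\tilde p\le k$ and $\tilde p(0)=1$. Hence $\dist(z,\Kry_k)^2=\int p^2d\zeta$ by \eqref{eq:chr}. On $[0,\ell/4]$ we have $p(t)\ge1-2t/\ell\ge1/2$, which proves the first inequality.

Let $q(t)=\prod_{j\ge2}(1-t/\theta_j)$ and $y=2\theta_1/\ell$. Then
\[
0<q(\theta_1)\le\exp\Bigl(-\sum_{j\ge2}\theta_1/\theta_j\Bigr)=\exp(1-y).
\]
The polynomial $t^2q^2$ has degree at most $2k$, and it vanishes at all nodes of $\zeta^{0,k+1}$ except $\theta_1$. Therefore
\[
\rho_k(a)^2\le\int t^2q^2d\zeta=w_1\theta_1^2q(\theta_1)^2\le\ell^2\cdot\frac{y^2\exp(2-y)}{4}\cdot w_1\exp(-y).
\]
The middle factor is at most $1$. By the second inequality in \eqref{eq:q1}, the last factor is at most $\int\exp(-2t/\ell)\,d\zeta\le\|\exp(-M/\ell)z\|^2$.
\end{proof}

\begin{lemma}\label{lem:key}
Assume \eqref{A2}, and put $D_k=d_k+\Err(\alpha_*)$ and $C_0=2040\,\eta^{-5/2}$. For each $k\ge1$ there is $\gamma_k\ge2\alpha_*$ such that
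\begin{itemize}
\item[(i)] $B(\gamma_k)\le C_0D_k$;
\item[(ii)] $P_k(\alpha)\le P(\alpha)+C_0^2D_k^2$ for all $\alpha\ge\gamma_k$;
\item[(iii)] $\|x_k(\alpha)-\xd\|\le B(\alpha)+C_0D_k$ for all $\alpha\ge\alpha_*$.
\end{itemize}
\end{lemma}
\begin{proof}
Write $a=\alpha_*$ and $D=D_k$, and apply Lemma~\ref{lem:res} to $z=x(a)$. Both $\|z-\xd\|$ and $\dist(z,\Kry_k)$ are at most $D$, and $\exp(-t/\ell)\le\ell/(t+\ell)$. Hence
\begin{equation}\label{eq:ell}
\|\Pi(\ell/4-a)\xd\|\le3D,\qquad\rho_k(a)\le\ell\,(B(\ell)+D).
\end{equation}
Let $\alpha\ge\amin$. Since $1-u<\eta/2$ for $t>2\alpha/\eta$, assumption \eqref{A2} gives
\[
\eta B(\alpha)^2\le\int(1-u)^3d\xi\le\|\Pi(2\alpha/\eta)\xd\|^2+\frac\eta2B(\alpha)^2 .
\]
Thus $B(\alpha)\le\sqrt{2/\eta}\,\|\Pi(2\alpha/\eta)\xd\|$.

Set $\gamma=\gamma_k=\max\{2a,\eta\ell/10\}$. If $\gamma=2a$, then $B(\gamma)\le2B(a)\le2D$. Otherwise $a<\ell/20$, so that $2\gamma/\eta=\ell/5\le\ell/4-a$ and $B(\gamma)\le3\sqrt{2/\eta}\,D$. In both cases $B(\gamma)\le5\eta^{-1/2}D$, which implies (i).

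From $\ell\le10\gamma/\eta$ we get $B(\ell)\le(10/\eta)B(\gamma)$. Then \eqref{eq:ell} yields
\[
\rho_k(a)/\gamma\le510\,\eta^{-5/2}D .
\]
For $\alpha\ge\gamma$ we have $\alpha-a\ge\alpha/2$. So Lemma~\ref{lem:rho} gives (ii), and also
\[
\|x_k(\alpha)-\xd\|\le B(\alpha)+V(a)+\rho_k(a)/\gamma\le B(\alpha)+511\,\eta^{-5/2}D .
\]
For $a\le\alpha<\gamma$, Lemma~\ref{lem:sign} and this estimate at $\gamma$ give
\[
\|x_k(\alpha)-\xd\|\le D+\|x_k(\gamma)-z\|\le2D+\|x_k(\gamma)-\xd\|\le518\,\eta^{-5/2}D .
\]
This proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:nested} gives $\alpha_k\ge\alpha_*$, so $V(\alpha_k)\le D_k$ whatever the noise is. If $\alpha_k\le\gamma_k$, then $B(\alpha_k)\le C_0D_k$ by Lemma~\ref{lem:key}(i). Otherwise $\gamma_k\in\I$, and $P(\alpha_k)\le P_k(\alpha_k)\le P_k(\gamma_k)$. By \eqref{A1}, \eqref{eq:v} and Lemma~\ref{lem:key}(i),(ii),
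\[
\eta B(\alpha_k)\le\sqrt{P(\alpha_k)}+V(\alpha_k)\le B(\gamma_k)+V(\gamma_k)+C_0D_k+D_k\le3C_0D_k .
\]
In both cases Lemma~\ref{lem:key}(iii) bounds the error by $4C_0D_k/\eta$.
\end{proof}

The bound holds for each $e$ separately. Any deterministic or probabilistic estimate of $\Err(\alpha_*)$ therefore carries over to all iterations. For instance, the Muckenhoupt noise condition of \cite{KN} implies $V\le K\|v_e\|$ for a constant $K$; see \cite[Lemma 5]{KPP}.

\begin{corollary}\label{cor}
Assume \eqref{A1}, \eqref{A2}, and $V\le K\|v_e\|$ on $\I$. Then there is $C=C(\eta,K)$ such that
\[
\|x_k(\alpha_k)-\xd\|\le C\Bigl(d_k+\min_{\alpha\in\I}\Err(\alpha)\Bigr)\qquad\text{for all }k\ge1 .
\]
\end{corollary}
\begin{proof}
We bound $\Err(\alpha_*)$ by the argument of \cite{KN,K11}. Let $\alpha_o$ minimize $\Err$ on $\I$, so that $\sqrt{P(\alpha_*)}\le\Err(\alpha_o)$ by \eqref{eq:v}. If $\alpha_*\ge\alpha_o$, then $V(\alpha_*)\le\Err(\alpha_o)$ and $\eta B(\alpha_*)\le\|v_x(\alpha_*)\|\le2\Err(\alpha_o)$. If $\alpha_*<\alpha_o$, then $B(\alpha_*)\le\Err(\alpha_o)$ and $V(\alpha_*)\le K\|v_e(\alpha_*)\|\le2K\Err(\alpha_o)$. Now apply Theorem~\ref{thm:main}.
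\end{proof}

\begin{remark}
The term $\Err(\alpha_*)$ can be expressed through the actual error $\epsilon=\|x(\alpha_*)-\xd\|$ of the full rule. Indeed, $\sqrt{P(\alpha)}=\|\alpha(M+\alpha I)^{-1}x(\alpha)\|$ gives $B(\alpha_*)\le\sqrt{P(\alpha_*)}+\epsilon$, and $V(\alpha_*)\le B(\alpha_*)+\epsilon$. Hence $\Err(\alpha_*)\le3\epsilon+2\min_\I\Err$.
\end{remark}

\subsection{Necessity of the non-saturation condition}
Let $e=0$, and suppose that GKB does not terminate, so that $\rho_k>0$ for all $k$. By \eqref{eq:barrier}, $P_k$ then attains its minimum on $(0,\amax]$, and no lower limit $\amin$ is needed.

\begin{theorem}\label{thm:nec}
Let $e=0$, suppose that GKB does not terminate, and let $\alpha_k$ be the largest minimizer of $P_k$ on $(0,\amax]$. If there is $C>0$ such that
\begin{equation}\label{eq:cea}
\|x_k(\alpha_k)-\xd\|\le C\,d_k\qquad\text{for all }k\ge1,
\end{equation}
then $\sup_{\alpha>0}\mu(\alpha)<1$. If $\inf_{(0,\amax]}\mu>0$, the converse also holds.
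\end{theorem}
\begin{proof}
We first show that
\begin{equation}\label{eq:dk}
d_k^2\le\|\Pi(\tau)\xd\|^2+\rho_{k+1}^2/\tau^2\qquad\text{for all }\tau>0 .
\end{equation}
Let $p=\prod_j(1-t/\theta_j)$ attain $\rho_{k+1}$, and obtain $\tilde p$ from $p$ by deleting the factors with $\theta_j\le\tau/2$. Then $|\tilde p|\le1$ on $[0,\tau]$, and $|\tilde p|\le|p|$ on $(\tau,\infty)$. Since $d_k^2\le\int\tilde p^2d\xi$ and $d\nu=t^2d\xi$, \eqref{eq:dk} follows.

Next, for $\alpha\in(0,\amax]$,
\begin{equation}\label{eq:low}
\alpha B(\alpha)\le\rho_k\quad\Longrightarrow\quad\alpha_k\ge\frac{\alpha}{\sqrt2}\quad\text{and}\quad\|x_k(\alpha_k)-\xd\|\ge B(\alpha_k)\ge\frac{B(\alpha)}{\sqrt2}.
\end{equation}
Indeed, \eqref{eq:barrier} and $P\le B^2$ give $\rho_k^2/\alpha_k^2\le P_k(\alpha)\le2\rho_k^2/\alpha^2$. The inequality $\|x_k(\alpha_k)-\xd\|\ge B(\alpha_k)$ is Lemma~\ref{lem:sign} with $k'=\infty$ and $a\to0$.

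Now assume \eqref{eq:cea}. By \eqref{eq:barrier} and $P_k\to P$, we have $\limsup_k\rho_k\le\alpha B(\alpha)$ for every $\alpha>0$, so $\rho_k\to0$. Thus for each sufficiently small $\alpha$ there is $k$ with $\rho_{k+1}<\alpha B(\alpha)\le\rho_k$. Combining \eqref{eq:low}, \eqref{eq:cea} and \eqref{eq:dk} with $\tau=2C\alpha$ gives
\[
\tfrac12B(\alpha)^2\le C^2\|\Pi(2C\alpha)\xd\|^2+\tfrac14B(\alpha)^2 .
\]
Consequently
\[
1-\mu(\alpha)=\frac{\int(1-u)^3d\xi}{B(\alpha)^2}\ge\frac{\|\Pi(2C\alpha)\xd\|^2}{(1+2C)^3B(\alpha)^2}\ge\frac1{4C^2(1+2C)^3}.
\]
For the remaining $\alpha$, use $1-\mu(\alpha)\ge\alpha/(\alpha+\|M\|)$.

For the converse, \eqref{A1} and \eqref{A2} hold with $\eta$ independent of $\amin$. Fix $k$, apply Corollary~\ref{cor} with $\amin\le\alpha_k$, $V=0$ and $K=1$, and let $\amin\to0$.
\end{proof}

\subsection{An interlaced Newton method}
We return to both rules and to the compact interval $\I$. Algorithm~\ref{alg} follows the interlacing idea of \cite{GSL}, but differs from the iteration proposed there. It works with $f_k$, starts from $\amax$, and safeguards the Newton step by cubic regularization \cite{NP}. No line search is needed, because $f_k'''$ is bounded by an absolute constant.

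\begin{algorithm}
\caption{Safeguarded interlaced Newton method for \eqref{QO} and \eqref{R}.}\label{alg}
\begin{algorithmic}[1]
\State Set $a_1=\amax$ and $s_1=\log a_1$.
\For{$k=1,2,\dots$}
\State Perform one GKB step, and evaluate $f_k'(s_k)$ and $f_k''(s_k)$.
\State If $f_k'(s_k)\le0$, set $h_k=0$. Otherwise let $h_k>0$ solve $10h^2+f_k''(s_k)h=f_k'(s_k)$.
\State Set $s_{k+1}=\max\{s_k-h_k,\log\amin\}$ and $a_{k+1}=\exp s_{k+1}$. The iterate is $x_k(a_{k+1})$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:der}
For both rules, $-1\le f_k''\le4$ and $|f_k'''|\le20$ on $\mathbb{R}$. The same bounds hold for $f$.
\end{lemma}
\begin{proof}
Let $\Lambda(s)=\log H_\kappa(\sigma,\exp s)$ and $\bar u=u(1-u)$, and take expectations with respect to the probability measure proportional to $(1-u)^\kappa d\sigma$. Since $\partial_su=-\bar u$, we have $\partial_s\Ex[G(u)]=-\Ex[G'(u)\bar u]+\kappa\Cov(G(u),u)$ for smooth $G$. Hence
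\begin{gather*}
\Lambda'=\kappa\,\Ex u,\qquad\Lambda''=\kappa^2\Var u-\kappa\,\Ex\bar u,\\
\Lambda'''=\kappa\,\Ex[(1-2u)\bar u]-3\kappa^2\Cov(u,\bar u)+\kappa^3\,\Ex[(u-\Ex u)^3].
\end{gather*}
As $0\le u\le1$ and $0\le\bar u\le1/4$, we get $-\kappa/4\le\Lambda''\le\kappa^2/4$ and $|\Lambda'''|\le\kappa/4+3\kappa^2/16+\kappa^3/4$. Up to a linear term, each of $f_k$ and $f$ is one such function with $\kappa=4$, or the average of two with $\kappa=2$.
\end{proof}

Let $\alpha^\sharp$ be the smallest $\alpha\in\I$ such that $P'>0$ on $(\alpha,\amax]$. If $P'(\amax)>0$, this is the largest stationary point of $P$ in $\I$, or $\amin$ if there is none. Since the algorithm is local, its error bound requires a stronger form of \eqref{A1}:
\begin{equation}\tag{A3}\label{A3}
\alpha\,\partial_\alpha\|v_x(\alpha)\|^2\ge\eta\,B(\alpha)^2\qquad\text{for }\alpha\in\I .
\end{equation}

\begin{theorem}\label{thm:newton}
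(a) For both \eqref{QO} and \eqref{R}, the sequence $a_k$ is nonincreasing with limit $\alpha^\sharp\ge\alpha_*$, and $\|x_k(a_{k+1})-x(\alpha^\sharp)\|$ is nonincreasing with limit $0$.

(b) For \eqref{QO}, assume \eqref{A2} and \eqref{A3}. There are $C>0$ and $\lambda\in(0,1)$, depending only on $\eta$, such that for every $e$ and every $k\ge1$,
\[
\|x_k(a_{k+1})-\xd\|\le C\Bigl(\max_{0\le j\le k}\lambda^{k-j}d_j+\Err(\alpha_*)\Bigr).
\]
\end{theorem}
\begin{proof}
(a) Since $P$ is strictly increasing on $[\alpha^\sharp,\amax]$, we have $\alpha^\sharp\ge\alpha_*$. For $0\le h<h_k$, \eqref{eq:nested} and Lemma~\ref{lem:der} give
\[
f'(s_k-h)\ge f_k'(s_k-h)\ge f_k'(s_k)-f_k''(s_k)h-10h^2>0 .
\]
Thus $P'>0$ on each interval $(a_{k+1},a_k]$, and $a_k\ge\alpha^\sharp$ for all $k$. Suppose that $a_\infty=\lim a_k>\alpha^\sharp$. Then $h_k=s_k-s_{k+1}\to0$, whereas $10h_k^2+4h_k\ge f_k'(s_k)\to f'(\log a_\infty)>0$. This is a contradiction. The claim on the iterates follows from Lemma~\ref{lem:sign}, as in Theorem~\ref{thm:nested}.

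(b) The operator $W=(M-\alpha I)(M+\alpha I)^{-1}$ has norm at most $1$, and
\[
\alpha\,\partial_\alpha\|v_x\|^2=2\langle v_x,Wv_x\rangle,\qquad\alpha P'=2\langle v_x+v_e,W(v_x+v_e)\rangle .
\]
In particular, \eqref{A3} gives $\eta B^2\le2\|v_x\|^2\le2\mu B^2$, so that $\mu\ge\eta/2$ on $\I$. With $C_1=102\,C_0\eta^{-3/2}$ and $\lambda=\exp(-\eta^2/160)$, we claim that
\begin{equation}\label{eq:rec}
B(a_{k+1})\le\max\{\lambda B(a_k),\,C_1D_k\}.
\end{equation}
This is clear if $B(a_k)\le C_1D_k$. Otherwise $a_k>\gamma_k$ by Lemma~\ref{lem:key}(i). At $\alpha=a_k$ we then have $\|v_e\|\le D_k<B/C_1$, and therefore
\[
\alpha P'\ge(\eta-6/C_1)B^2\ge\eta B^2/2,\qquad\eta B^2/4\le\alpha P'/2\le P\le4B^2 .
\]
So $f'(s_k)\ge\eta/8$. The function $G=f_k-f$ is nonnegative on $\mathbb{R}$, with $G''\le5$. Taylor's formula with increment $-G'/5$ shows that $(G')^2\le10G$. By Lemma~\ref{lem:key}(ii),
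\[
G'(s_k)^2\le10\,\frac{C_0^2D_k^2}{P(a_k)}\le\frac{40\,C_0^2}{\eta\,C_1^2}\le\Bigl(\frac{\eta}{16}\Bigr)^2 .
\]
Hence $10h_k^2+4h_k\ge f_k'(s_k)\ge\eta/16$, which forces $h_k\ge\eta/80$. Since $a_k>\gamma_k\ge2\amin$, it follows that $s_{k+1}\le s_k-\eta/80$. Together with $\mu\ge\eta/2$, this proves \eqref{eq:rec}. Iterate \eqref{eq:rec} from $B(a_1)\le\|\xd\|=d_0$, and apply Lemma~\ref{lem:key}(iii).
\end{proof}

\section{Examples}\label{sec:ex}
Both examples are worked out analytically. They concern \eqref{QO} in the setting of Theorem~\ref{thm:nec}, with $\|M\|=\amax=1$.

\paragraph{Example 1.} Let $\xi([0,\tau])\asymp\tau^{2r}$ for $0<\tau\le1$, with $r>0$. Here $\asymp$ denotes two-sided bounds with constants independent of $\tau$, $\alpha$ and $k$. This includes problems whose singular values and solution coefficients both decay algebraically, or both geometrically. We show that, as $k\to\infty$,
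\begin{equation}\label{eq:rates}
\|x_k(\alpha_k)-\xd\|\asymp
\begin{cases}
d_k,&r<1,\\
d_k\,|\log d_k|^{1/4},&r=1,\\
d_k^{(r+1)/(2r)},&r>1.
\end{cases}
\end{equation}
Integration by parts shows that $B(\alpha)$ is of order $\alpha^r$, $\alpha(1+|\log\alpha|)^{1/2}$ and $\alpha$ in the three cases. For a small fixed $\theta>0$ we have $\xi((\theta\alpha,\alpha])\asymp\xi([0,\alpha])$, and so $\|v_x\|\asymp B$. Since $\mu\ge\|v_x\|^2/B^2$, assumption \eqref{A1} holds. Since $1-\mu\ge\xi([0,\alpha])/(8B^2)$, assumption \eqref{A2} holds if $r<1$.

Inequality \eqref{eq:dk} with $\tau=\rho_k^{1/(1+r)}$ and $\rho_{k+1}\le\rho_k$ gives $d_k=O(\rho_k^{r/(1+r)})$. Lemma~\ref{lem:res} with $a=0$ and $z=\xd$ gives $\ell^r=O(d_k)$ and $\rho_k=O(\ell^{1+r})$. Hence $\rho_k\asymp d_k^{1+1/r}$.

Define $\bar\alpha$ by $\bar\alpha B(\bar\alpha)=\rho_k$. By \eqref{eq:low}, the error is at least $B(\bar\alpha)/\sqrt2$. By Lemma~\ref{lem:rho}, it is at most $B(\alpha_k)+\rho_k/\alpha_k$. By \eqref{eq:barrier}, this is at most a constant times $\sqrt{P_k(\alpha_k)}\le\sqrt2B(\bar\alpha)$. So the error is of order $B(\bar\alpha)$, and solving for $\bar\alpha$ gives \eqref{eq:rates}.

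In the special case $d\xi=t^{2r-1}dt$ on $(0,1]$, one finds $\alpha\,\partial_\alpha\|v_x\|^2=2r\|v_x\|^2-\alpha^2(1+\alpha)^{-4}$. For $r<1$, assumption \eqref{A3} therefore holds as well, once $\amax$ is reduced to a sufficiently small constant.

\paragraph{Example 2.} Assumption \eqref{A1} cannot be dropped from Theorem~\ref{thm:main}. Let $\xi$ be the sum of a unit mass at $1$ and the uniform probability measure on $[0,\varepsilon]$, with $0<\varepsilon<1$. Then $B(\alpha)^2\le2\xi([0,\alpha])$ for all $\alpha$, so \eqref{A2} holds with $\eta=1/16$.

Fix $k\ge2$. By expansion in Legendre polynomials, the minimum of $\int_0^1p^2dt$ over $\deg p\le k-1$, $p(0)=1$, is $1/k^2$. The polynomial $(1-t)p(t/\varepsilon)$ then shows that $d_k\le1/k$. Rescaling gives $\rho_k\ge c_k\varepsilon$ with $c_k>0$ independent of $\varepsilon$, and the polynomial $1-t$ gives $\rho_k\le\varepsilon$.

Since $P(\alpha)\le\alpha^2+\varepsilon^2/\alpha^2$, \eqref{eq:barrier} yields $P_k(\sqrt\varepsilon)\le3\varepsilon$, and then $\alpha_k\ge c_k\sqrt{\varepsilon/3}$. The error is at least $B(\alpha_k)\ge\alpha_k/(\alpha_k+\varepsilon)$, which tends to $1$ as $\varepsilon\to0$. Its ratio to $d_k$ is therefore unbounded over $k$ and $\varepsilon$. The same holds for its ratio to $d_k+\Err(\alpha_*)$ on $[\amin,1]$, because $\Err(\alpha_*)\to0$ as $\amin\to0$.

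\section{Conclusions and future work}\label{sec:end}
The Gauss-Radau bound for the quasi-optimality functional is a sound parameter choice rule well before it approximates that functional. Under \eqref{A1} and \eqref{A2}, the large parameters that it selects in the early iterations cost only a constant factor with respect to the best approximation from the Krylov subspace. Beyond saturation they cost more, by the amount given in \eqref{eq:rates} for power-law solutions and exact data. The nesting of the logarithmic derivatives also yields a convergent interlaced method for both the quasi-optimality and the Regi\'nska criterion.

We have not obtained an analogue of \eqref{eq:main} for the Regi\'nska criterion, and our results do not cover the GCV approximation or the unsafeguarded Newton update of \cite{GSL}. Realistic values of the constants and the effect of rounding errors also remain to be determined.

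\end{document}
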